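# Safe Adaptive Matrices for Bilevel Optimization: A Complete Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-loop bilevel method BiAdam accepts a general adaptive matrix for the outer variable, but only a global learning rate with two-sided bounds for the inner variable. Its inner update is always perturbed, both by sampling noise and by the motion of the outer variable. We ask which families of inner matrices keep the effect of bounded perturbations bounded when the rates may be arbitrarily small and unequal. We prove that a family has this property if and only if it is diagonal in one fixed finite frame. Coordinate-wise matrices therefore qualify, while full, Kronecker-factored and identity-plus-rank-one matrices do not. On quadratic inner problems of fixed dimension $p\ge3$ and condition number $\kappa$, every qualifying family amplifies errors by $O(\kappa^{(p-2)/2})$, and coordinate-wise matrices attain this order. General strongly convex problems cost at most one more factor $\sqrt\kappa$. Boundedness persists under BiAdam's momentum estimator. The same characterization decides whether weakly coupled levels may choose their learning rates independently.

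## 1 Introduction

Bilevel optimization models learning tasks in which one training problem is nested inside another, such as hyper-parameter selection and meta-learning [2]. We consider

$$\min_{x\in\mathcal X}\ F(x):=\mathbb E_\xi\big[f(x,y^*(x);\xi)\big]\quad\text{(Outer)}$$

$$\text{s.t.}\quad y^*(x)=\arg\min_{y\in\mathbb R^p}\ g(x,y):=\mathbb E_\zeta\big[g(x,y;\zeta)\big]\quad\text{(Inner)}$$

where $g$ is strongly convex in $y$.

Huang, Li and Gao [1] introduced BiAdam, which preconditions the two levels by adaptive matrices $A_t$ and $B_t$. Their analysis does not depend on the rule that generates the matrices, but it treats the levels differently. Their Assumption 7 admits any $A_t\succeq\rho I$, whereas it requires $B_t=b_tI$ with $b_l\le b_t\le b_u$. This excludes two common choices of $B_t$.

**Coordinate-wise rates.** Adam [5] uses a diagonal matrix whose entries can differ by many orders of magnitude.

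**Rotating preconditioners.** Full-matrix AdaGrad [6] and Shampoo [7] also adapt the eigenvectors.

The upper bound $b_u$ is delicate as well. Since $B_t$ is computed from gradients of a strongly convex function, bounding it amounts to knowing that the inner iterates stay bounded. This leads to the following question.

> **Which families of adaptive matrices keep the inner iterates bounded without an upper bound on $B_t$, and how much can they amplify errors?**

**Table 1.** Worst-case inner error in units of $\delta/\mu$, where $\delta$ bounds the perturbation and $\mu$ is the strong convexity constant. In $O(\cdot)$ and $\Theta(\cdot)$, the family and $p\ge3$ are fixed and $\kappa\to\infty$.

| Inner matrices | Quadratic $g$ | Strongly convex $g$ | Reference |
|---|---|---|---|
| Global rate | $1$ | $1$ | standard |
| Eigenvalues within a factor $\chi$ | $\le\sqrt\chi$ | $\le\sqrt\chi$ | standard |
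| Coordinate-wise | $\Theta(\kappa^{(p-2)/2})$ | $\le p\kappa^{(p-1)/2}$ | Theorems 2, 3 |
| Diagonal in a finite frame | $O(\kappa^{(p-2)/2})$ | $O(\kappa^{(p-1)/2})$ | Theorem 2 |
| Every other family | $\infty$ | $\infty$ | Theorem 1 |

Our **contributions** are as follows.

1. We characterize all families with finite error amplification.
2. We bound the amplification of every such family, and show that coordinate-wise rates attain the resulting exponent on quadratics.
3. We prove a priori bounds under BiAdam's momentum estimator, with a dimension-free step condition and no $b_u$.
4. We identify the families that let weakly coupled levels adapt independently, and find the order of the critical coupling for coordinate-wise rates on quadratic inner problems.

## 2 Related Works

### 2.1 Bilevel and Adaptive Gradient Methods

Non-asymptotic analyses of bilevel methods [3], [4] control the hypergradient through the inner error $\|y_t-y^*(x_t)\|$. BiAdam [1] combines this approach with the adaptive-matrix framework of [9]. AdamBO [8] runs Adam on the outer level and SGD on the inner level. For single-level problems, [10] treats general coordinate-wise rules under two-sided bounds on the rates. More recently, Dereich, Do and Jentzen [11] proved a priori bounds for Adam on strongly convex problems. Their result concerns Adam's particular rule, while ours covers every rule with values in a given family.

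### 2.2 Projection Methods and Weighted Least Squares

Aharoni, Duchet and Wajnryb [12] and Meshulam [13] showed that projecting onto finitely many affine subspaces in any order produces a bounded sequence. Bauschke and Tung [14] extended this to polyhedra. For a quadratic objective and steps along one direction at a time, the finiteness in our Theorem 2 is essentially the result of [12], [13]. We add non-quadratic objectives, simultaneous steps, momentum and a sharp exponent.

Weighted least-squares solutions are uniformly bounded over diagonal weights [15], [16] and over diagonally dominant weights [17]. Our Lemma 3 is a converse to results of this type, and we know of no earlier such converse. The property we study is a form of input-to-state stability [18].

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $M^+$ for the pseudoinverse, $\mathbf e_i$ for the coordinate vectors, and $P_S$ for the orthogonal projection onto a subspace $S$.

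### 3.2 Some Mild Assumptions

**Assumption 1.** Each $g(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth. We set $\kappa=L/\mu$.

**Assumption 2.** Each $\nabla_yg(\cdot,y)$ is $C$-Lipschitz.

Under these assumptions $y^*$ is $(C/\mu)$-Lipschitz.

### 3.3 The Inner Update

BiAdam updates $y_{t+1}=y_t-D_tv_t$, where $D_t=\lambda\eta_tB_t^{-1}$, the scalars $\lambda,\eta_t$ are step sizes, and $v_t$ estimates $\nabla_yg(x_t,y_t)$. Fix a reference point $\bar x$ and put $h=g(\bar x,\cdot)$ and $\bar y=y^*(\bar x)$. The update becomes

$$y_{t+1}=y_t-D_t\big(\nabla h(y_t)+\varepsilon_t\big),\tag{1}$$

where $\|\varepsilon_t\|\le\|v_t-\nabla_yg(x_t,y_t)\|+C\|x_t-\bar x\|$. We always require $0\preceq D_t\preceq I/L$, which is only a lower bound on $B_t$.

## 4 Families of Adaptive Matrices

### 4.1 Safe Families

A *family* $\mathcal D$ is a nonempty set of symmetric positive semidefinite matrices that is closed under multiplication by nonnegative scalars. Its *amplification factor* is

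$$\Gamma(\mathcal D,\kappa)=\sup\frac{\mu\|y_t-\bar y\|}{\delta}.$$

The supremum runs over all $h$ as above, all $t$, and all trajectories of (1) with $y_1=\bar y$, $D_t\in\mathcal D$ and $\|\varepsilon_t\|\le\delta$. We write $\Gamma_{\rm quad}$ when $h$ is restricted to quadratics. The family is *safe* if $\Gamma(\mathcal D,\kappa)<\infty$ for every $\kappa$.

A finite trajectory depends continuously on its matrices, so a family and its closure have the same amplification factor. In particular, allowing zero coordinate-wise rates does not change it.

The following baseline records what the usual arguments give.

**Proposition 1.** (a) For global rates $D_t=d_tI$, we have $\|y_t-\bar y\|\le\max\{\|y_1-\bar y\|,\delta/\mu\}$ and $\Gamma=1$.

(b) If $I/(\chi L)\preceq D_t\preceq I/L$, the amplification is at most $\sqrt\chi$. For $p\ge2$ and $\chi\ge4$, such matrices can produce amplification at least $\sqrt{\chi/4-1}$.

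### 4.2 Frame-Diagonal Families

A family is *frame-diagonal* if there are finitely many unit vectors $u_1,\dots,u_N$ such that every member has the form

$$D=\sum_{j=1}^Nd_ju_ju_j^\top,\qquad d_j\ge0.\tag{2}$$

We may assume that the $u_j$ span $\mathbb R^p$. Such a family amounts to coordinate-wise rates for $z$ in the fixed parametrization $y=\sum_jz_ju_j$.

A *flat* is a subspace spanned by some of the $u_j$, including $\{0\}$. Define

$$\vartheta=\max\{\|P_Su_j\|:\ S\text{ a flat},\ u_j\notin S\}<1,$$

$$\mu_\vartheta=(1-\vartheta)\mu,\quad \kappa_\vartheta=\frac{1+\vartheta}{1-\vartheta}\,\kappa,\quad K=\frac{\kappa_\vartheta+1}{2\sqrt{\kappa_\vartheta}},\quad \tau=\sqrt{K^2-1}.$$

For the family $\mathcal D_{\rm diag}$ of nonnegative diagonal matrices, $\vartheta=0$ and $K\le\sqrt\kappa$.

## 5 Theoretical Analysis

This section states the results. The proofs are in Appendix A.

### 5.1 A Lyapunov Function and Useful Lemmas

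For a flat $S$, let $y^S$ minimize $h$ on $y+S$, and set $h_S(y)=h(y^S)$. The function $h_S$ is convex and continuously differentiable, with $\nabla h_S(y)=\nabla h(y^S)\perp S$.

**Lemma 1.** Let $u=\pm u_j\notin S$ and $S'=S+\mathbb Ru$. If $\langle u,\nabla h(y)\rangle\le\delta$ and $\langle u,\nabla h_S(y)\rangle>0$, then

$$\sqrt{h_S(y)-h_{S'}(y)}\le\tau\sqrt{h(y)-h_S(y)}+\frac{\delta}{\sqrt{2\mu_\vartheta}}.$$

Fix $\hat\delta>\delta$. Our Lyapunov function is

$$V(y)=\max_S\{h_S(y)+c_S\},\qquad c_S=\frac{r_{\dim S}^2\,\hat\delta^2}{2\mu_\vartheta},$$

where $r_0=0$ and $r_{k+1}^2=r_k^2+(\tau r_k+1)^2$. Informally, the maximizing flat removes the directions in which the error could reverse the gradient.

When $h$ is quadratic with Hessian $H$ and $p\ge2$, we use different constants. We set $c_{\mathbb Ru_j}=\hat\delta^2/(2u_j^\top Hu_j)$ and start the recursion from $r_2=\sqrt3$.

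**Lemma 2.** If $D_t$ has the form (2) and $\|\varepsilon_t\|\le\delta$, then $V(y_{t+1})\le V(y_t)$.

The next lemma supplies the converse direction.

**Lemma 3.** Let $\mathcal C$ be a convex cone of positive semidefinite matrices containing $0$. Suppose that for all $D,D'\in\mathcal C$, the equation $(D+D')X=D$ has a solution with $\|X\|\le\theta$. Then $\mathcal C$ is frame-diagonal.

### 5.2 Characterization of Safe Families

**Theorem 1.** For a family $\mathcal D$, the following are equivalent.

- (a) $\mathcal D$ is safe.
- (b) $\Gamma(\mathcal D,1)<\infty$.
- (c) $\|(D+D')^+D\|$ is bounded as $D$ and $D'$ range over finite sums of members of $\mathcal D$.
- (d) $\mathcal D$ is frame-diagonal.

If they fail, then (1) has an unbounded trajectory with $h=\frac12\|y\|^2$ and $\varepsilon_t\to0$.

**Remark 1.** Layer-wise, coordinate-wise and diagonally dominant matrices are safe. So are finite unions and sums of safe families, even when their members do not commute.

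Every matrix in the closure of a frame-diagonal family has a flat as its range, so only finitely many ranges occur. Hence, for $p\ge2$, full matrices, Kronecker products with a full factor of size at least two, and matrices $aI+ww^\top$ are all unsafe.

**Remark 2.** Being within a constant factor of a diagonal matrix does not suffice. The matrices $E_s=\begin{pmatrix}1&s\\s&2s^2\end{pmatrix}$ with $|s|\le1$ lie between $\frac14$ and $2$ times their diagonals. Yet $(E_s+E_{-s})^{-1}E_s$ has the entry $1/(4s)$, so their multiples form an unsafe family.

### 5.3 Amplification by Safe Families

**Theorem 2.** Let $\mathcal D$ be frame-diagonal and $\bar\Gamma=pK^{p-1}/\sqrt{1-\vartheta}$. Every trajectory of (1) with $D_t\in\mathcal D$ and $\|\varepsilon_t\|\le\delta$ satisfies

$$h(y_t)\le h(y_1)+\frac{\bar\Gamma^2\delta^2}{2\mu},\qquad \|y_t-\bar y\|\le\sqrt\kappa\,\|y_1-\bar y\|+\frac{\bar\Gamma\delta}{\mu}.$$

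If $h$ is quadratic and $p\ge2$, the same holds with $\bar\Gamma=pK^{p-2}/\sqrt{1-\vartheta}$.

**Theorem 3.** For $p\ge3$ and $\kappa\ge16p^2$,

$$\underline\Gamma:=\Big(\frac{\sqrt\kappa}{48p}\Big)^{p-2}\le\Gamma_{\rm quad}(\mathcal D_{\rm diag},\kappa)\le p\,\kappa^{(p-2)/2}.$$

The lower bound uses errors in only one fixed coordinate.

**Remark 3.** The exponent depends on the dimension and not on the size of the frame. On quadratics, coordinate-wise rates are thus the worst safe family up to constants. Since the error needs only one coordinate, a scalar outer variable moving in an interval can supply it without any sampling noise.

For $p=3$, the error shakes one coordinate back and forth. This pushes and pulls two nearly interchangeable coordinates with force of order $\sqrt\kappa\,\delta$. Updating one only during pushes and the other only during pulls drives them apart, against a restoring curvature of order $\mu$.

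### 5.4 Analysis with the Momentum Estimator

BiAdam's estimator is

$$v_1=\nabla h(y_1)+\varepsilon_1,\qquad v_{t+1}=(1-\alpha_{t+1})v_t+\alpha_{t+1}\big(\nabla h(y_{t+1})+\varepsilon_{t+1}\big),$$

with $\alpha_t\in(0,1]$. In this subsection $\varepsilon_t=\nabla_yg(x_t,y_t;\zeta_t)-\nabla h(y_t)$ is the error before averaging. Let $n_1=\varepsilon_1$ and $n_{t+1}=(1-\alpha_{t+1})n_t+\alpha_{t+1}\varepsilon_{t+1}$. Theorem 2 does not apply directly, because the lag of $v_t$ is not bounded in advance.

**Theorem 4.** Let $y_{t+1}=y_t-D_tv_t$, where $D_t$ has the form (2) and $D_t\preceq\frac{\alpha_{t+1}}{8L}I$. Put $M=(25\kappa_\vartheta)^{p+1}/L$.

(a) If $\|n_t\|\le\delta$ for all $t$, then $h(y_t)\le h(y_1)+M\delta^2$ for all $t$.

(b) If $\sum_tz^\top D_tz=\infty$ for every $z\ne0$, then $\limsup_t\big(h(y_t)-h(\bar y)\big)\le M\limsup_t\|n_t\|^2$.

**Remark 4.** In BiAdam $\alpha_{t+1}=c_1\eta_t$, so for $B_t\succeq\rho I$ the step condition holds when $\lambda\le c_1\rho/(8L)$. Suppose also that $\mathcal X$ and the inner gradient noise are bounded. Then $y_t$ is bounded under every coordinate-wise rule, however $x_t$ moves. For Adam's rule this proves that an upper bound on $B_t$ exists.

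### 5.5 Analysis of the Two Levels Together

The theorems of [1] tie the outer step size to $1/b_u$. We now remove every relation between the two rates. Take $\mathcal X=\mathbb R^d$ and

$$x_{t+1}=x_t-\gamma_tw_t,\qquad y_{t+1}=y_t-D_t\nabla_yg(x_t,y_t).\tag{3}$$

**Assumption 3.** $F$ is $\mu_F$-strongly convex and $L_F$-smooth, $0\le\gamma_t\le1/L_F$, and every realization of $w_t$ satisfies $\|w_t-\nabla F(x_t)\|\le L_y\|y_t-y^*(x_t)\|$.

Under standard smoothness conditions, the surrogate hypergradient $\nabla_xf-\nabla^2_{xy}g\,(\nabla^2_{yy}g)^{-1}\nabla_yf$ satisfies the last inequality [3]. We measure the coupling of the levels by $\omega=L_yC/(\mu\mu_F)$.

**Theorem 5.** Consider (3) under Assumptions 1–3, with $D_t\in\mathcal D$.

(a) If $\mathcal D$ is frame-diagonal and $\omega(1+\bar\Gamma)<1$, every trajectory is bounded.

(b) If $\mathcal D$ is not frame-diagonal, then for every $\omega\in(0,\frac12]$ there is a quadratic problem with $d=1$ on which the iterates are almost surely unbounded, for a suitable starting point and rule. Here $w_t$ is a sampled surrogate hypergradient, and the rates, which may be zero, depend only on samples already drawn.

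(c) The conclusion of (b) also holds for $\mathcal D_{\rm diag}$ when $p\ge3$, $\kappa\ge16p^2$ and $4\sqrt p/\underline\Gamma\le\omega\le\frac12$.

**Remark 5.** A positive coupling threshold therefore exists exactly for the frame-diagonal families. For coordinate-wise rates on quadratic inner problems of fixed dimension, it is $\Theta(\kappa^{-(p-2)/2})$.

## 6 Conclusions

The inner iterates can be bounded without an upper bound on the adaptive matrices precisely when these matrices are diagonal in a fixed finite frame. We found the exact exponent of the resulting error amplification on quadratics, and extended the analysis to momentum and to the coupled iteration.

For non-quadratic problems, the exponent for coordinate-wise rates is only located between $(p-2)/2$ and $(p-1)/2$. Our lower bounds concern the worst rule within a family, and by Proposition 1 they need a wide range of rates. They do not assert that Adam's or Shampoo's own rule attains them. We have not treated inner constraints.

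## References

[1] F. Huang, J. Li, S. Gao. BiAdam: Fast adaptive bilevel optimization methods. arXiv:2106.11396.

[2] L. Franceschi, P. Frasconi, S. Salzo, R. Grazzi, M. Pontil. Bilevel programming for hyperparameter optimization and meta-learning. ICML, 2018.

[3] S. Ghadimi, M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246.

[4] M. Hong, H.-T. Wai, Z. Wang, Z. Yang. A two-timescale framework for bilevel optimization: Complexity analysis and application to actor-critic. arXiv:2007.05170.

[5] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[6] J. Duchi, E. Hazan, Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. JMLR 12, 2011.

[7] V. Gupta, T. Koren, Y. Singer. Shampoo: Preconditioned stochastic tensor optimization. ICML, 2018.

[8] X. Gong, J. Hao, M. Liu. On the convergence of Adam-type algorithm for bilevel optimization under unbounded smoothness. Preprint, 2025.

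[9] F. Huang, J. Li, H. Huang. SUPER-ADAM: Faster and universal framework of adaptive gradients. NeurIPS, 2021.

[10] Z. Guo, Y. Xu, W. Yin, R. Jin, T. Yang. A novel convergence analysis for algorithms of the Adam family. arXiv:2112.03459.

[11] S. Dereich, T. Do, A. Jentzen. Uniform a priori bounds and error analysis for the Adam stochastic gradient descent optimization method. arXiv:2603.18899.

[12] R. Aharoni, P. Duchet, B. Wajnryb. Successive projections on hyperplanes. J. Math. Anal. Appl. 103, 1984.

[13] R. Meshulam. On products of projections. Discrete Math. 154, 1996.

[14] H. Bauschke, T. T. Tung. On a result by Meshulam. arXiv:2506.22553.

[15] G. W. Stewart. On scaled projections and pseudoinverses. Linear Algebra Appl. 112, 1989.

[16] M. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. Oper. Res. 38, 1990.

[17] A. Forsgren. On linear least-squares problems with diagonally dominant weight matrices. SIAM J. Matrix Anal. Appl. 17, 1996.

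[18] E. Sontag. Smooth stabilization implies coprime factorization. IEEE Trans. Automat. Control 34, 1989.

[19] A. Taylor, J. Hendrickx, F. Glineur. Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. J. Optim. Theory Appl. 178, 2018.

## Appendix A. Detailed Proofs

We use two facts about an $m$-strongly convex, $\ell$-smooth function $\varphi$. The first is the standard inequality

$$\varphi(z)-\min\varphi\le\|\nabla\varphi(z)\|^2/(2m).\tag{4}$$

The second is from [19]: the point $z^+=z-\frac2{\ell+m}\nabla\varphi(z)$ satisfies

$$\varphi(z^+)-\min\varphi\le\Big(\frac{\ell-m}{\ell+m}\Big)^2\big(\varphi(z)-\min\varphi\big).\tag{5}$$

### A.1 Proof of Proposition 1

(a) A gradient step of size $d\le1/L$ is $(1-d\mu)$-Lipschitz. Hence $\|y_{t+1}-\bar y\|\le(1-d_t\mu)\|y_t-\bar y\|+d_t\delta$, which gives the bound. A constant error on $h=\frac\mu2\|y\|^2$ attains it in the limit.

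(b) Smoothness and $LD_t^2\preceq D_t$ give

$$h(y_{t+1})\le h(y_t)-\tfrac12\nabla h(y_t)^\top D_t\nabla h(y_t)+\tfrac12\varepsilon_t^\top D_t\varepsilon_t.$$

By (4), the gap $E_t=h(y_t)-h(\bar y)$ obeys $E_{t+1}\le(1-\frac\mu{\chi L})E_t+\frac{\delta^2}{2L}$. Thus $E_t\le\chi\delta^2/(2\mu)$, and strong convexity gives the upper bound.

For the lower bound it suffices to take $p=2$ and $h=\frac\mu2\|y\|^2$. Put $r=\mu\|y_t\|/\delta$. In an orthonormal basis in which $y_t=(\|y_t\|,0)$, choose

$$\varepsilon_t=(0,\delta),\qquad D_t=\frac1{2L(r^2+1)}\begin{pmatrix}1&-r\\-r&2r^2+1\end{pmatrix}.$$

The eigenvalues of $D_t$ lie in $[\frac1{4L(r^2+1)},\frac1L]$, and the step is $(0,-\delta/(2L))$. So $\|y_t\|^2$ grows by a fixed amount for as long as $4(r^2+1)\le\chi$. ∎

### A.2 Proof of Lemma 1

Let $\varphi(a,b)=h(y+a+bu)$ on $S\times\mathbb R$. The squared singular values of $(a,b)\mapsto a+bu$ lie in $[1-\vartheta,1+\vartheta]$. Hence $\varphi$ is $\mu_\vartheta$-strongly convex and $\kappa_\vartheta\mu_\vartheta$-smooth.

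The function $\psi(b)=\min_a\varphi(a,b)=h_S(y+bu)$ is $\mu_\vartheta$-strongly convex, with $\psi'(0)>0$ and $\min\psi=h_{S'}(y)$. Define $b_1$ by $\psi'(b_1)=\delta$. If $b_1\ge0$, then $0<\psi'(0)\le\delta$ and (4) proves the lemma.

Suppose $b_1<0$. Put $\tilde\varphi=\varphi-\delta b$, $\tilde\psi=\psi-\delta b$, and

$$P=\tilde\psi(0)-\tilde\psi(b_1),\qquad Q=h(y)-h_S(y).$$

Then $\tilde\varphi(0,0)-\min\tilde\varphi=P+Q$. Since $\partial_b\tilde\varphi(0,0)\le0$, a gradient step for $\tilde\varphi$ from $(0,0)$ ends at a point with $b\ge0$. As $\tilde\psi$ increases on $[b_1,\infty)$, the value there is at least $\tilde\psi(0)$. Therefore (5) gives

$$P\le\Big(\frac{\kappa_\vartheta-1}{\kappa_\vartheta+1}\Big)^2(P+Q),$$

that is, $P\le\tau^2Q$. Strong convexity gives $|b_1|\le\sqrt{2P/\mu_\vartheta}$. Applying (4) at $b_1$, we obtain

$$\psi(0)-\min\psi=P+\delta|b_1|+\psi(b_1)-\min\psi\le\Big(\sqrt P+\frac\delta{\sqrt{2\mu_\vartheta}}\Big)^2.\qquad∎$$

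### A.3 Proof of Lemma 2

We first show that, for $u=\pm u_j$,

$$\langle u,\nabla h(y)\rangle\le\delta\quad\Longrightarrow\quad V(y-bu)\ge V(y)\ \text{ for all }b\ge0.\tag{6}$$

Let $S$ attain the maximum in $V(y)$. By convexity of $h_S$, it suffices to prove $\langle u,\nabla h_S(y)\rangle\le0$. Suppose this fails. Then $u\notin S$. Comparing $S$ with $\{0\}$ and with $S'=S+\mathbb Ru$ gives

$$h(y)-h_S(y)\le c_S,\qquad h_S(y)-h_{S'}(y)\ge c_{S'}-c_S.\tag{7}$$

The recursion gives $c_{S'}-c_S=(\tau\sqrt{c_S}+\hat\delta/\sqrt{2\mu_\vartheta})^2$. Since $\hat\delta>\delta$, this contradicts Lemma 1.

With the quadratic constants, the same argument covers $\dim S\ge2$. Two cases remain.

- If $S=\{0\}$, then $0<\langle u,\nabla h(y)\rangle\le\delta$. So $h(y)-h_{S'}(y)\le\delta^2/(2u^\top Hu)<c_{S'}$, contradicting (7).
- If $S=\mathbb Ru_i$, the first inequality in (7) gives $|\langle u_i,\nabla h\rangle|\le\hat\delta$ on the segment from $y$ to $y^S$. Along it, $\langle u,\nabla h\rangle$ starts at a value at most $\delta$ and ends at a positive value. So its modulus is at most $\delta$ at some point $z$ of the segment. Applying (4) to $\varphi$ from A.2 yields
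$$h_S(y)-h_{S'}(y)\le h(z)-h_{S'}(z)\le\frac{\hat\delta^2+\delta^2}{2\mu_\vartheta}<c_{S'}-c_S,$$
again contradicting (7).

This proves (6).

Now drop the index $t$, and write $v=\nabla h(y)+\varepsilon$ and $y^+=y+\Delta$. Here $\Delta=-Dv=\sum_j\Delta_ju_j$ with $\Delta_j=-d_j\langle u_j,v\rangle$. We induct on the number of nonzero $\Delta_j$, the case of none being trivial. By smoothness,

$$\langle\nabla h(y^+)+\varepsilon,\Delta\rangle\le\langle v,\Delta\rangle+L\|\Delta\|^2=-v^\top(D-LD^2)v\le0.$$

Hence some $j$ has $\Delta_j\neq0$ and $\Delta_j\langle u_j,\nabla h(y^+)+\varepsilon\rangle\le0$. Applying (6) at $y^+$ with $u=\operatorname{sign}(\Delta_j)u_j$ gives $V(y^+)\le V(y^+-\Delta_ju_j)$. The latter point is the step from $y$ with $d_j$ replaced by zero, so the induction hypothesis applies. ∎

### A.4 Proof of Theorem 2

We have $h\le V\le h+c_{\mathbb R^p}$. Lemma 2, with $\hat\delta\downarrow\delta$, gives $h(y_t)\le h(y_1)+r_p^2\delta^2/(2\mu_\vartheta)$.

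The triangle inequality in the plane gives $r_{k+1}\le Kr_k+1$. Starting from $r_1=1$ yields $r_p\le pK^{p-1}$, and starting from $r_2=\sqrt3$ yields $r_p\le pK^{p-2}$. The distance bound follows from strong convexity and smoothness. ∎

### A.5 Proof of Lemma 3

Every positive definite matrix has a neighborhood, among symmetric matrices, that is covered by one finite frame. Indeed, by congruence we may take the matrix to be $I$. Nearby matrices are diagonally dominant, so they are nonnegative combinations of $\mathbf e_i\mathbf e_i^\top$ and $(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^\top$.

We induct on $p$, the case $p=1$ being trivial. The hypothesis passes to the closure of $\mathcal C$, because the solutions $X$ lie in a compact set. So assume $\mathcal C$ is closed. Its trace-one members form a compact set. It therefore suffices to find, for each nonzero $D^0\in\mathcal C$, one frame that covers all members of $\mathcal C$ near $D^0$. We may assume that $D^0$ is singular.

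Write matrices in blocks according to $\mathbb R^p=\operatorname{range}D^0\oplus\ker D^0$. Then $D^0_{11}\succ0$ and the other blocks of $D^0$ vanish. For $D,D'\in\mathcal C$ and $n\in\mathbb N$, choose $X_n$ with

$$(D+D'+nD^0)X_n=D,\qquad\|X_n\|\le\theta.$$

The first block row of this equation forces the first block row of $X_n$ to tend to zero. Taking a subsequential limit in the second block row gives

$$(D_{22}+D'_{22})\,(Y\ \ Z)=(D_{21}\ \ D_{22}),\qquad\|Y\|,\|Z\|\le\theta.\tag{8}$$

Equation (8) has two consequences. First, the cone $\{D_{22}:D\in\mathcal C\}$ satisfies the hypothesis in a lower dimension. So there are fixed unit vectors $w_j$ such that each $D_{22}=\sum_jc_jw_jw_j^\top$ with $c_j\ge0$. Second, taking $D'=0$ gives

$$D_{21}=D_{22}Y=\sum_jc_jw_j(Y^\top w_j)^\top.$$

Each $Y^\top w_j$ has norm at most $\theta$. It is thus a convex combination $\sum_l\pi_{jl}z_l$ of the vertices $z_l$ of the cube $[-\theta,\theta]^r$, where $r=\operatorname{rank}D^0$. Put

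$$E=\sum_{j,l}c_j\pi_{jl}\begin{pmatrix}z_l\\w_j\end{pmatrix}\begin{pmatrix}z_l\\w_j\end{pmatrix}^{\!\top}.$$

Then $E_{21}=D_{21}$, $E_{22}=D_{22}$ and $\|E_{11}\|\le r\theta^2\operatorname{tr}D_{22}$. So $D-E$ has only a $(1,1)$ block, and this block tends to $D^0_{11}\succ0$ as $D\to D^0$. By the first paragraph, one finite frame covers $D-E$ for all $D\in\mathcal C$ near $D^0$. Adding the normalized vectors $(z_l,w_j)$ covers $D$. ∎

### A.6 Proof of Theorem 1

Theorem 2 gives (d)⇒(a), and (a)⇒(b) is immediate. Since $\operatorname{range}D\subseteq\operatorname{range}(D+D')$, the matrix $X=(D+D')^+D$ solves $(D+D')X=D$. So Lemma 3 gives (c)⇒(d).

For (b)⇒(c), let $D=\sum_{i\le k}E_i$ and $G=D+D'=\sum_{i\le m}E_i$ with $E_i\in\mathcal D$. Let $e$ be a unit vector and $h=\frac12\|y\|^2$. For small $s>0$, cycle through the matrices $sE_1,\dots,sE_m$, using error $-e$ for $i\le k$ and error $0$ otherwise. One cycle maps $y$ to

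$$y-s(Gy-De)+O\big(s^2(1+\|y\|)\big).$$

Start from $0$ and run $\lfloor T/s\rfloor$ cycles. As $s\to0$, the result tends to $\int_0^T\exp(-tG)De\,dt$. As $T\to\infty$, this tends to $G^+De$, because $De\in\operatorname{range}G$. Hence $\|G^+D\|\le\Gamma(\mathcal D,1)$.

Finally, suppose (b) fails. For each $k$, some finite list of steps with errors at most $1/k$ leads from $0$ to a point $z$ with $\|z\|\ge k$. From any point $y$, the same matrices with errors $\pm\varepsilon_t$ lead to $\Phi y\pm z$ for a fixed matrix $\Phi$. One of these two points has norm at least $k$. Concatenating over $k$ proves the last claim. ∎

### A.7 Proof of Theorem 3

The upper bound is Theorem 2.

**The instance.** Index the coordinates by $0,\dots,n$, where $n=p-1$. Put $a=\sqrt{\kappa/(4n)}\ge2\sqrt n$ and $b_i=(-1)^i/\sqrt n$, and let

$$h(y)=\frac12\Big[y_0^2+\sum_{i=1}^n(y_i+b_iy_0)^2+\Big(y_0+a\sum_{i=1}^ny_i\Big)^2\Big].$$

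In this proof, subscripts on vectors denote coordinates. For distinct $i,j\ge1$, the Hessian has entries

$$H_{00}=3,\quad H_{0i}=a+b_i\ge\tfrac34a,\quad H_{ii}=1+a^2,\quad H_{ij}=a^2.$$

The first two terms of $h$ have Hessian eigenvalues $1$ and $(3\pm\sqrt5)/2$. The third adds a positive semidefinite matrix of norm $1+na^2$. So we may take $\mu=\frac13$ and $L=\frac43na^2$, and then $L/\mu=\kappa$.

**Attainable points.** We use single-coordinate steps of size $1/L$ with errors in $[-1,1]\mathbf e_0$. A point is *attainable* from $y$ if it is a limit of points reached from $y$ in finitely many steps. This relation is transitive, since steps are continuous maps.

Let $\mathcal R_k$ be the set attainable from $0$ by moving only coordinates $0,\dots,k$. It is symmetric and closed, and it is bounded by Theorem 2. For $k\ge2$, define

$$\phi_k=\max_{w\in\mathcal R_{k-1}}(Hw)_k.$$

Since $\mathbf e_0/3\in\mathcal R_0$, we have $\phi_2\ge a/4$.

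Error-free cyclic coordinate descent converges on a strongly convex quadratic. Hence exact minimization over any set of coordinates is attainable. By linearity, $y^S+w$ is then attainable from $y$ for $S=\operatorname{span}(\mathbf e_0,\dots,\mathbf e_{k-1})$ and any $w\in\mathcal R_{k-1}$. If $y$ vanishes beyond coordinate $k$, then

$$\partial_kh(y^S+w)=\sigma_ky_k+(Hw)_k.\tag{9}$$

Here the Schur complement $\sigma_k=\min_{z\in\mathbf e_k+S}z^\top Hz$ lies in $[\mu,2]$, the upper bound coming from $z=\mathbf e_k-\mathbf e_{k-1}$.

Choose $w$ with $(Hw)_k=-\phi_k$, step in coordinate $k$, and repeat. By (9), $y_k\to\phi_k/\sigma_k$. After a final minimization over $S$, we find $z\in\mathcal R_k$ with

$$z_k=\phi_k/\sigma_k,\qquad(Hz)_k=\phi_k,\qquad(Hz)_j=0\ \ (j<k).$$

**Growth of $\phi_k$.** Let $2\le k<n$. Minimizing from $z$ over coordinates $k-1$ and $k$ gives

$$z'=z-\phi_k\Big(\mathbf e_k-\frac{a^2}{1+2a^2}(\mathbf e_{k-1}+\mathbf e_k)\Big)\in\mathcal R_k.$$

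Because $b_{k-1}+b_k=0$,

$$|(Hz')_0|=\phi_k\Big|b_k+\frac a{1+2a^2}\Big|\ge\frac{3\phi_k}{4\sqrt n}.$$

Minimizing next over coordinate $0$ gives $z''=z'+s\mathbf e_0\in\mathcal R_k$ with $|s|\ge\phi_k/(4\sqrt n)$. The numbers $(Hz')_{k+1}$ and $(Hz'')_{k+1}$ differ by $H_{0,k+1}|s|$, and both lie in $[-\phi_{k+1},\phi_{k+1}]$. Therefore

$$\phi_{k+1}\ge\frac{3a}{32\sqrt n}\,\phi_k=\frac{3\sqrt\kappa}{64n}\,\phi_k.$$

The amplification is at least

$$\frac{\mu\phi_n}{\sigma_n}\ge\frac a{24}\Big(\frac{3\sqrt\kappa}{64n}\Big)^{n-2}\ge\underline\Gamma.\tag{10}$$

This completes the proof. ∎

### A.8 Proof of Theorem 4

We may assume $\delta>0$, since $\delta=0$ follows by taking a limit.

**Interpolation.** On $[t,t+1]$, write $D=D_t$, $v=v_t$ and $\alpha=\alpha_{t+1}$. Define continuous functions by

$$y'=-Dv,\qquad m'=-\alpha m+L\|Dv\|,\qquad y(1)=y_1,\quad m(1)=0.$$

Then $y(t)=y_t$, and $m(t+s)\ge e^{-\alpha s}(m(t)+sL\|Dv\|)$ for $s\in[0,1]$.

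The lag $q_t=v_t-n_t-\nabla h(y_t)$ satisfies $q_1=0$ and $q_{t+1}=(1-\alpha)\big(q_t+\nabla h(y_t)-\nabla h(y_{t+1})\big)$. Induction gives $\|q_t\|\le m(t)$. So, throughout any interval on which $\|n_t\|\le\delta$,

$$\|v-\nabla h(y)\|\le\delta+3m.\tag{11}$$

Young's inequality and the step condition also give

$$(m^2/L)'\le-\alpha m^2/L+L\|Dv\|^2/\alpha\le-\alpha m^2/L+\tfrac18v^\top Dv.\tag{12}$$

**The Lyapunov function.** Let $c_k=(25\kappa_\vartheta)^k\delta^2/L$. For a flat $S$ and $i\in\{0,1\}$, put $k=\dim S+i$ and

$$W_{S,i}=h_S(y)+(1-i)\frac{m^2}L+c_k,\qquad W=\max_{S,i}W_{S,i}.$$

We claim that the right derivatives satisfy

$$W_{S,i}\ge W-c_0\quad\Longrightarrow\quad W_{S,i}'\le-\delta^2\Big(\sum_{u_j\notin S}d_j+(1-i)\frac\alpha L\Big).\tag{13}$$

Put $\beta=\sqrt{Lc_k}\ge\delta$ and $G=\nabla h_S(y)$. Comparison with $W_{\{0\},0}$ gives $h-h_S+i\,m^2/L\le c_k$. Smoothness and convexity give $\|\nabla h-G\|^2\le2L(h-h_S)$. Together with (11), this yields

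$$\|v-G\|\le(1+\sqrt2)\beta+3m.$$

For $u_j\notin S$, comparison with $W_{S+\mathbb Ru_j,i}$ gives $h_S-h_{S+\mathbb Ru_j}\ge23\kappa_\vartheta c_k$. Applying (4) to $b\mapsto h_S(y+bu_j)$ yields $\langle u_j,G\rangle^2\ge46\beta^2$. For $u_j\in S$ we have $\langle u_j,G\rangle=0$.

If $i=1$, then $m\le\beta$ and $\|v-G\|\le5.5\beta$. Hence $\langle u_j,G\rangle\langle u_j,v\rangle\ge\beta^2$ for $u_j\notin S$. Since $W_{S,1}'=-G^\top Dv$, (13) follows.

If $i=0$, comparison with $W_{S,1}$ gives $m^2\ge23\beta^2$, so $\|v-G\|\le3.6m$. By (12),

$$W_{S,0}'\le-\tfrac12G^\top DG+\tfrac12(v-G)^\top D(v-G)-\frac{\alpha m^2}L\le-\tfrac12G^\top DG-0.19\,\frac{\alpha m^2}L,$$

which again gives (13).

**Conclusion.** By (13), $W$ is nonincreasing. Thus $h(y_t)\le W(1)\le h(y_1)+c_{p+1}$, which proves (a).

For (b), take any $\delta>\limsup_t\|n_t\|$. Then $W$ eventually decreases to a limit $W_\infty$, and eventually $W\le W_\infty+c_0/2$. From then on, (13) prevents any $W_{S,i}$ that is below $W_\infty$ from returning to that level. There are finitely many pairs $(S,i)$, so one of them satisfies $W_{S,i}\ge W_\infty$ at all late times, and (13) applies to it throughout.

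If $S\ne\mathbb R^p$, a unit vector $z\perp S$ gives $\sum_{u_j\notin S}d_j\ge z^\top Dz$. The hypotheses also imply $\sum_t\alpha_t=\infty$. So (13) would drive $W_{S,i}$ to $-\infty$ unless $(S,i)=(\mathbb R^p,1)$. Therefore $W_\infty\le h(\bar y)+M\delta^2$, and (b) follows from $h\le W$. ∎

### A.9 Proof of Theorem 5

**Part (a).** Let $x^*$ minimize $F$. Let $X_T$ and $Y_T$ be the maxima of $\|x_t-x^*\|$ and $\|y_t-y^*(x^*)\|$ over $t\le T$. Theorem 2 for the inner level and Proposition 1(a) for the outer level give

$$Y_T\le\sqrt\kappa\,Y_1+\frac{\bar\Gamma C}\mu X_T,\qquad X_T\le X_1+\frac{L_y}{\mu_F}\Big(Y_T+\frac C\mu X_T\Big).$$

As in the usual small-gain argument, substitution yields $(1-\omega(1+\bar\Gamma))X_T\le X_1+L_y\sqrt\kappa\,Y_1/\mu_F$. This bounds both sequences.

**A common instance for (b) and (c).** Given $h(y)=\frac12y^\top Hy$ and a unit vector $e$, set

$$g(x,y)=h(y)-x\langle e,y\rangle,\qquad f(x,y;\xi)=\tfrac12x^2-\omega\mu\,x\langle\xi,y-xH^{-1}e\rangle,$$

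with independent samples $\xi$ uniform on $\{\pm\mathbf e_j\}$. Then $y^*(x)=xH^{-1}e$ and $F(x)=\frac12x^2$. The sampled surrogate hypergradient is

$$w=x-\omega\mu\langle\xi,y-y^*(x)\rangle.$$

The assumptions hold with $C=\mu_F=L_F=1$ and $L_y=\omega\mu$.

For fixed $y\neq0$ and $\xi$, an outer step with $\gamma_t=1$ is an affine contraction with ratio at most $\frac12$. Choose $j$ with $|\langle\mathbf e_j,y\rangle|\ge\|y\|/\sqrt p$. The fixed points for $\xi=\pm\mathbf e_j$ have opposite signs and modulus at least $2\omega\mu\|y\|/(3\sqrt p)$.

Consequently $x$ can be moved exactly to any target $\hat x$ with

$$|\hat x|\le\frac{\omega\mu\|y\|}{2\sqrt p}.\tag{14}$$

To do so, keep $D_t=0$ and step only on the one of these two samples whose fixed point lies beyond the target. Shorten the step that would cross the target. This takes finite time almost surely. It therefore suffices to find an unbounded trajectory of (1) whose errors $-\hat x_te$ obey (14).

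**Part (b).** Take $h=\frac12\|y\|^2$. Since condition (c) of Theorem 1 fails, there are $D$, $G$ and $e$ as in A.6 with $\|G^+De\|>2\sqrt p/\omega$. For small $\nu>0$, the vector $z=(G+\nu I)^{-1}De$ satisfies the same inequality.

Run the cycle of A.6 with $\hat x_t=\langle z,y_t\rangle/\|z\|^2$ for $i\le k$ and $\hat x_t=0$ otherwise. Then (14) holds. One cycle is the linear map $I+sN+O(s^2)$, where

$$N=-G+Dez^\top/\|z\|^2,\qquad Nz=\nu z.$$

For small $s$ this map has spectral radius greater than one, so some orbit is unbounded.

**Part (c).** Take $h$ from A.7 and $e=\mathbf e_0$. Suppose coordinate $n$ has value $R>0$. Move the other coordinates using errors of size at most $2R\sigma_n/\phi_n$. By (9) and scaling, finitely many steps bring $\partial_nh$ arbitrarily close to $-\sigma_nR$, and hence below $-\mu R/2$. A step in coordinate $n$ then multiplies $R$ by at least $1+1/(2\kappa)$. Repeating this makes the trajectory unbounded.

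By (10), the errors are at most $2\mu\|y\|/\underline\Gamma$. They satisfy (14) when $\omega\ge4\sqrt p/\underline\Gamma$. ∎
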